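# Oracle Calls Versus Memory in the Detection of Forecast Horizons for Production Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The data of an infinite horizon production planning problem come from an oracle, one period per call. Lortz showed that every well-posed concave cost problem can be solved by a stopping rule that does a bounded amount of real arithmetic per period. We ask how many bits an exact procedure must keep between calls when it may call the periods adaptively, in any order, and repeatedly.

Let $\alpha\in(0,1)$ be the discount factor and $\lambda=\log_2(1/\alpha)$. Let $N$, assumed large, bound the forecast horizon guaranteed by the cost margin between the initial decisions. For a class of dynamic lot size problems with real holding rates, we show that $T\ge N$ calls and $S$ bits suffice only if $T(S+2)\ge\lambda N^2/40$. The tradeoff persists when costs are stationary and only bounded integer demands are unknown. If the demand bound is at least doubly exponential in $k$, then for almost every small concave perturbation of a linear holding cost, $kN$ calls require $\lambda N/(100k)$ bits.

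When computation between calls is free and $5N\le T\le N^2$, a procedure that rereads the forecast attains both bounds up to an absolute constant factor and $O(\log N)$ bits. The words "almost every" cannot be removed when $1/\alpha$ is an integer.

## 1 Introduction

A planner with a nonstationary, infinite horizon problem never sees all of it. Lortz [16] describes this situation with an oracle that returns the parameters of any requested period. He calls a problem *well-posed* if finitely many calls identify an optimal initial decision. For concave cost production planning, he shows that this happens exactly when the optimal plans coalesce, and he gives a stopping rule whose work per period does not grow with the horizon.

That work is counted in operations on real numbers. Since the rule holds only a few numbers at a time, one might hope that it, or a better rule, can run in a number of bits that is small compared with the horizon. The oracle encourages this hope, because forgotten data can be requested again. We show that rereading does save memory, but only in proportion to the number of calls spent on it.

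**Example of a problem with a long horizon.** Let demand be one unit per period and let each setup cost 4. Let the holding rate be $4-\alpha/(1+\alpha)+e_2$ in period 2 and $3+e_n$ in each period $n\ge3$, where the $e_n$ are small. As in the example of Bhaskaran and Sethi [7], there are rival plans that never meet. One sets up in periods $1,2,4,6,\ldots$ and the other in periods $1,3,5,\ldots$. Their costs differ by $\sum_{n\ge2}(-\alpha)^{n-1}e_n$. If this sum has order $\alpha^N$, then about $N$ periods of data settle its sign, but the sum must be known to about $\lambda N$ binary places.

High precision does not by itself imply large memory. Two parameters with $N$ digits each can be compared with $O(N)$ calls and $O(\log N)$ bits by calling them alternately. Nor can we simply count the information that must pass a fixed period, since the calls may cross that period as often as they like.

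### 1.1 Literature Review

Stopping rules for the dynamic lot size model begin with Wagner and Whitin [18]. Federgruen and Tzur [13] give efficient procedures for minimal forecast horizons. Bean and Smith [6] obtain horizons from uniqueness of the optimum, and Lortz [16] and Lortz et al. [17] replace uniqueness by coalescence. Where these works measure effort, they count arithmetic operations.

Memory for discounted sums has been studied in automata theory. For rational $\alpha$, Boker and Henzinger [8] show that discounted-sum automata can always be determinized exactly when $1/\alpha$ is an integer. Bansal et al. [3] prove the analogous result for comparing two sums. Frougny and Pelantová [14] characterize the bases in which a finite automaton recognizes the expansions of zero. Cano et al. [11] bound from below the number of registers in approximate monitors. All of these machines read their input once, from left to right. We know of no earlier lower bound for forecast horizon procedures that choose and repeat their calls.

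Our model of computation is the multiway branching program of Borodin and Cook [9], and our method comes from that literature. The splicing of runs is the rectangle argument of Borodin, Razborov and Smolensky [10] and Beame, Jayram and Saks [4]; see also [1, 5]. Jukna's application of it to linear codes [15] is closest to ours. Lemma 3.5 is a form of a lemma of Alon and Maass [2]. The averaging over costs in Lemma 3.6 follows the transversality argument for random translations of fractals, as in Falconer [12]. Our contribution is to show that discounted lot sizing supports these arguments, and that they give the correct tradeoff for it.

### 1.2 Overview of Approach

In §2, we define two classes of forecasts in which the initial decision is determined by the sign of a discounted sum. In §3, we prove the lower bounds, which hold for every $\alpha$ and all large $N$. Theorem 3.4 treats real holding rates and any $T\ge N$. Theorem 3.7 treats bounded integer demands and $T=kN$, for almost every holding cost in a given family and a demand bound doubly exponential in $k$. In §4, we give the matching procedure for these two classes and an exceptional holding cost. We conclude in §5. Two technical proofs are in the Appendix.

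## 2 Model and Assumptions

We use the production planning model of [16, Chapter 2]:

$$
\begin{array}{ll}
\min & \sum_{n\ge1}\alpha^{n-1}\,[c_n(x_n)+h_n(i_n)]\\[2pt]
\text{subject to} & i_n+x_n-i_{n+1}=d_n,\quad x_n,i_n\in\mathbb Z_+,\quad i_1=0.
\end{array}
$$

Here $d_n$ is demand, $x_n$ is production, and $i_n$ is the inventory entering period $n$. The following constants are used throughout.

| Symbol | Value | Role |
|---|---|---|
| $\beta,\ \lambda,\ \rho$ | $1/\alpha,\ \log_2\beta,\ \alpha^2$ | functions of the discount factor |
| $D$ | an integer, $D\ge2$ | size parameter |
| $R$ | $\lceil\beta^3(D+3)/(1-\rho)\rceil$ | range of the unknown data |
| $\Lambda$ | $\lceil3(R+1)/(1-\alpha)\rceil$ | cost scale |
| $K$ | $4\Lambda$ | setup cost |
| $\bar v$ | $4\Lambda-\alpha\Lambda/(1+\alpha)$ | balancing cost for period 2 |
| $B$ | $(2R+1)/(1-\alpha)$ | tail bound |

Constants in $O(\cdot)$ may depend on $\alpha$ and $D$, but never on the horizon or the number of calls.

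**Assumption 2.1.** *For all $n$, $c_n(0)=0$ and $c_n(x)=K$ for $x>0$.*

**Definition 2.1.** *The* linear class $\mathcal P_{\rm lin}$ *has $D=2$, $d_n=1$ and $h_n(i)=v_ni$. Here $v_1=v_2=\lfloor\bar v\rfloor$, and for $n\ge3$ the rate $v_n$ is any real number in $[3\Lambda-R,\,3\Lambda+R]$.*

Let $\mathcal G$ be the set of nondecreasing concave functions $g:\mathbb Z_+\to[0,1]$ that vanish at 0 and are constant from $K$ onward. The vectors $(g(1),\ldots,g(K))$ form a convex subset of $\mathbb R^K$ with nonempty interior. "Almost every $g$" refers to Lebesgue measure on this set.

**Definition 2.2.** *For $g\in\mathcal G$, the* concave class $\mathcal P(g)$ *has the stationary holding cost $h_n(i)=i+g(i)$. Here $d_1=1$, $d_2=\lfloor\bar v\rfloor$, and for $n\ge3$ the demand $d_n$ is any integer in $[3\Lambda-R,\,3\Lambda+R]$. We write $v_n=d_n+g(d_n)$.*

Demands in $\mathcal P(g)$ are at most $K$, which has order $D$ for fixed $\alpha$. In both classes, $v_n$ is the cost of carrying the demand of period $n$ for one period. Define the *deviations*

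$$e_2=v_2-\bar v,\qquad e_n=v_n-3\Lambda\quad(n\ge3).$$

Then $|e_2|\le1$, and $-R\le e_n\le R+1$ for $n\ge3$. For a forecast $p$, put

$$\Delta(p)=\sum_{n\ge2}(-\alpha)^{n-1}e_n .$$

We call $x_1=d_1$ the *short start* and $x_1=d_1+d_2$ the *long start*.

**Lemma 2.1.** *In either class, every optimal plan begins with one of these two decisions. The best plan with the short start sets up in periods $1,2,4,6,\ldots$, and the best plan with the long start sets up in periods $1,3,5,\ldots$. The cost of the first minus the cost of the second is $\Delta(p)$.*

*Proof.* Among plans with given setup periods, the one that produces just enough to reach each next setup has the least inventory in every period. It is therefore strictly the cheapest.

Suppose such a plan has a lot covering at least three periods, and let $n$ be the third of them. An extra setup in period $n$ costs $\alpha^{n-1}K$. It lowers the holding cost in each of periods $n-1$ and $n$ by more than $2\Lambda$ and raises no holding cost. Since $(\alpha^{n-2}+\alpha^{n-1})2\Lambda>\alpha^{n-1}K$, this is a strict improvement. After splitting every long lot in this way, we need only consider lots of one or two periods.

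Such a plan is described by the set $Z\subseteq\{2,3,\ldots\}$ of periods without a setup, no two of which are consecutive. With $w_n=K-v_n$, its cost is

$$\frac K{1-\alpha}-\sum_{n\in Z}\alpha^{n-1}w_n. \tag{2.1}$$

Let $y_n=\sum_{j\ge0}(-\alpha)^jw_{n+j}$, so that $w_n=y_n+\alpha y_{n+1}$. Since $Z$ and $Z+1$ are disjoint,

$$\sum_{n\in Z}\alpha^{n-1}w_n=\sum_{n\in Z\cup(Z+1)}\alpha^{n-1}y_n .$$

For $n\ge3$ we have $w_n=\Lambda-e_n$, and hence

$$y_n\ge\frac{\Lambda}{1+\alpha}-\frac{R+1}{1-\alpha}\ge\frac\Lambda6>0 .$$

Thus $\{2,4,6,\ldots\}$ is the unique best set containing 2, and $\{3,5,7,\ldots\}$ is the unique best set not containing 2. The second costs $\alpha y_2$ more than the first. Substituting $w_2=\alpha\Lambda/(1+\alpha)-e_2$ gives $\alpha y_2=\Delta(p)$. □

The two plans have no common setup after period 1. So $p$ is coalescent in the sense of [16] exactly when $\Delta(p)\ne0$.

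**Definition 2.3.** *The* margin horizon $N(p)$ *is the least $N\ge2$ with $B\alpha^N<|\Delta(p)|$. It is infinite if $\Delta(p)=0$.*

Changing the data after period $N$, within the class, changes $\Delta$ by at most $B\alpha^N$. Hence $N(p)$, when finite, is a forecast horizon for the class of $p$.

**Remark 2.2.** The margin horizon also controls forecast horizons in larger classes. By (2.1), truncating $p$ after period $n\ge2$ changes the cost difference between the two starts by at most $K\alpha^n/(1-\alpha)$. So all truncations with $n\ge N(p)+O(1)$ have the same unique optimal initial decision.

Now take any larger class in which each forecast has an optimal plan with a zero-inventory point in every $L+1$ consecutive periods, as in [16]. By the Principle of Optimality, $N(p)+L+O(1)$ is a forecast horizon for $p$ in that class, and Algorithm 2.1 of [16] stops by then. The lower bounds below therefore also hold in terms of the minimal forecast horizon in such a class, after $N$ is shifted by a constant.

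## 3 Problem Solvability with Limited Memory

In this section, we define the resources of a procedure, prove one counting inequality, and apply it to each class.

### 3.1 Solvability Definitions

**Definition 3.1.** *A* procedure *has a set of* configurations, *which are finite binary strings. Some are initial. Some are halting and are labeled with an initial decision. Every nonhalting configuration names a period. The oracle returns the data of that period, and the procedure moves to one of a set of successors that depends only on the configuration and those data.*

*A* run *is a finite sequence of such moves from an initial configuration to a halting one. Its* memory *is the length of its longest configuration.*

**Definition 3.2.** *A procedure is* exact *on a class if every run on every forecast of the class outputs an optimal initial decision. It* solves level $N$ with $T$ calls and $S$ bits *if every $p$ in the class with $N(p)\le N$ has a run with at most $T$ calls and memory at most $S$.*

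These definitions favor the procedure. It may depend on $\alpha$, $g$ and $N$, and computation between calls is free. Only one run on each forecast has to be efficient. The lower bounds therefore cover randomized procedures that never err, with $T$ bounding the expected number of calls and $S$ the worst-case memory. They also cover procedures that guess the answer and merely verify it.

### 3.2 A Necessary Condition for Solving a Level

Fix $N$ and put

$$M=\lfloor N/8\rfloor,\qquad \epsilon=2B\alpha^N .$$

We take $N$ large enough that $M\ge2$, $\epsilon\le1$ and $\beta^N\ge2$. For $1\le j\le M$, we call period $2j+1$ *position* $j$. Note that $\rho^j\ge\alpha^{N/4}$ for every position $j$.

A *menu* is a list $\sigma_1,\ldots,\sigma_Q\in[0,D+1]$ of deviations that the class allows in periods $n\ge3$. For $a\in\{1,\ldots,Q\}^M$ and a set $I$ of positions, let

$$f_I(a)=\sum_{j\in I}\rho^j\sigma_{a_j},\qquad f(a)=f_{\{1,\ldots,M\}}(a).$$

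Then $0\le f(a)\le(D+1)/(1-\rho)\le B$. Our first lemma uses the even periods to place the point of indifference wherever we wish.

**Lemma 3.1.** *Let $|t|\le(D+1)/(1-\rho)$. The class contains forecasts $p_t(a)$, $a\in\{1,\ldots,Q\}^M$, such that position $j$ has deviation $\sigma_{a_j}$, all other periods are independent of $a$, and*

$$\Delta(p_t(a))=f(a)-t .$$

*Proof.* For an integer $s\in[-R,R]$, giving period $n$ the *setting* $s$ means taking $v_n=3\Lambda+s$ in the linear class and $d_n=3\Lambda+s$ in the concave class. In both cases $e_n\in[s,s+1]$.

Give the odd periods beyond $2M+1$ the setting 0. Together with period 2, they contribute to $\Delta$ an amount $c$ with $|c|\le2/(1-\rho)$.

Put $s_0=\beta^3(t+c)$, so that $|s_0|\le R$. Given $s_j\in[-R,R]$, give period $2j+4$ the setting $\lfloor s_j\rfloor$ and put $s_{j+1}=(s_j-e_{2j+4})/\rho$. Then $|s_{j+1}|\le\beta^2\le R$, so the construction continues. It yields $\sum_{j\ge0}\rho^je_{2j+4}=s_0$. Periods $4,6,8,\ldots$ thus contribute $-\alpha^3s_0=-t-c$, and the positions contribute $f(a)$. □

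**Definition 3.3.** *Disjoint sets $I,J$ of positions* $r$-separate *a run if the run can be cut into $r$ consecutive, possibly empty, pieces, each of one of two types. A piece of type $I$ calls no position in $J$, and a piece of type $J$ calls no position in $I$. The* trace *of the cut lists the type and the starting configuration of each piece.*

Runs with memory at most $S$ have at most $2^{(S+2)r}$ possible traces.

**Lemma 3.2.** *Let the procedure be exact. Suppose $a$ and $a'$ agree outside $I\cup J$, and both $f(a)-t$ and $f(a')-t$ lie in $[\epsilon,2\epsilon]$. Suppose runs on $p_t(a)$ and $p_t(a')$ are $r$-separated by $I,J$ with the same trace. Then*

$$|f_I(a)-f_I(a')|\le2\epsilon\quad\text{and}\quad|f_J(a)-f_J(a')|\le2\epsilon .$$

*Proof.* By Lemma 2.1, both runs output the long start. Let $a''$ agree with $a'$ on $J$ and with $a$ elsewhere.

The type $I$ pieces of the first run and the type $J$ pieces of the second receive the same oracle answers under $p_t(a'')$ as they did originally. Because the traces agree, these pieces join into a run on $p_t(a'')$, and this run outputs the long start. Exactness gives $f(a'')\ge t$. Consequently,

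$$f_I(a')-f_I(a)=f(a')-f(a'')\le2\epsilon,\qquad f_J(a)-f_J(a')=f(a)-f(a'')\le2\epsilon .$$

Exchanging $a$ and $a'$ gives the other two inequalities. □

Let $\mu_I(a)$ be the fraction of strings $b\in\{1,\ldots,Q\}^I$ with $|f_I(b)-f_I(a)|\le2\epsilon$. The next result turns a bound on these fractions into a bound on memory.

**Lemma 3.3.** *Let an exact procedure solve level $N$ with $T$ calls and $S$ bits. Let $\mathcal I$ be a family of $m$-element sets of positions, and suppose the following.*

1. *Every run with at most $T$ calls is $r$-separated by two disjoint members of $\mathcal I$.*
2. *At least half of the strings $a$ satisfy $\mu_I(a)\le\tau$ for all $I\in\mathcal I$.*

*Then*

$$2^{(S+2)r}\ \ge\ \frac{\alpha^N}{2\,|\mathcal I|^2\,\tau^2}. \tag{3.1}$$

*Proof.* The range of $f$ meets at most $B/\epsilon+1\le\beta^N$ of the intervals $[i\epsilon,(i+1)\epsilon)$, $i\ge0$. So for some $i$, there is a set $X$ of at least $Q^M\alpha^N/2$ strings that satisfy the bound in condition 2 and have $f(a)\in[i\epsilon,(i+1)\epsilon)$. Put $t=(i-1)\epsilon$, which is in the range allowed by Lemma 3.1.

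For $a\in X$, we have $B\alpha^N<\epsilon\le\Delta(p_t(a))\le2\epsilon$, so $N(p_t(a))\le N$. Choose a run on $p_t(a)$ with at most $T$ calls and $S$ bits. Then choose a separating pair $I,J\in\mathcal I$ and a cut for this run.

Group the members of $X$ by the pair $(I,J)$, the entries outside $I\cup J$, and the trace. There are at most $|\mathcal I|^2Q^{M-2m}2^{(S+2)r}$ groups. Fix a member $a$ of a group. By Lemma 3.2 and condition 2, the members of that group have at most $\tau Q^m$ different restrictions to $I$, and at most $\tau Q^m$ to $J$. Hence

$$\tfrac12Q^M\alpha^N\le|X|\le|\mathcal I|^2\,Q^{M-2m}\,2^{(S+2)r}\,(\tau Q^m)^2,$$

which is (3.1). □

The factor $\alpha^N$ in (3.1) is the cost of asking for a near tie. It is paid once, whereas $\tau$ is gained twice. We will obtain $\tau$ close to $\alpha^{3N/4}$.

### 3.3 Real Holding Rates

**Theorem 3.4.** *For every $\alpha\in(0,1)$ there is an $N_0$ with the following property. If $N\ge N_0$, $T\ge N$, and a procedure exact on $\mathcal P_{\rm lin}$ solves level $N$ with $T$ calls and $S$ bits, then*

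$$T\,(S+2)\ \ge\ \frac{\lambda N^2}{40}.$$

*Proof.* Put $\eta=6B\alpha^{3N/4}$, and let the menu consist of the multiples of $\eta$ in $[0,1]$. Thus $Q\ge1/\eta$. Let $\mathcal I$ consist of the $M$ single positions.

Changing the entry at position $j$ changes $f_{\{j\}}$ by at least $\alpha^{N/4}\eta=3\epsilon$. So $\mu_{\{j\}}(a)=1/Q$ for all $a$, and condition 2 of Lemma 3.3 holds with $\tau=\eta$.

In a run with at most $T$ calls, the two positions called least often receive at most $r=\lfloor2T/M\rfloor$ calls between them, and $r\ge1$. Cut the run into $r$ pieces, each with at most one of these calls. This verifies condition 1.

Now (3.1) gives $2^{(S+2)r}\ge\beta^{N/2}/(72B^2M^2)$. Therefore

$$T(S+2)\ge\frac M2\,r\,(S+2)\ge\frac M2\Bigl(\frac{\lambda N}2-O(\log N)\Bigr)=\frac{\lambda N^2}{32}-O(N\log N),$$

and the result follows for large $N$. □

### 3.4 Stationary Costs and Bounded Integer Demands

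The preceding proof lets a single period carry order $N$ bits of information. In $\mathcal P(g)$ a period carries only $O(1)$ bits, so $I$ and $J$ must each contain a fixed fraction of the positions. This creates two difficulties. The calls must alternate only rarely between two large sets. Also, $f_I$ must be well spread for every set $I$ that the procedure might leave us.

The following two lemmas deal with these points. Their proofs are in the Appendix.

**Lemma 3.5.** *Let $U,V$ be disjoint finite sets. Consider a finite sequence in which each element of $U$ occurs at most $i$ times and each element of $V$ at most $j$ times. There are $I\subseteq U$ and $J\subseteq V$ with*

$$|I|\ge2^{-(i+j)}|U|,\qquad|J|\ge2^{-(i+j)}|V|,$$

*such that the sequence can be cut into $i+j+1$ consecutive, possibly empty, pieces, each of which avoids $I$ or avoids $J$.*

Fix an integer $G\ge1$ with $\rho^G\le1/3$, and let $H$ denote the binary entropy function. In $\mathcal P(g)$ we use the menu

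$$\sigma_i=i+g(3\Lambda+i),\qquad1\le i\le Q=D,$$

which corresponds to the demands $3\Lambda+1,\ldots,3\Lambda+D$.

**Lemma 3.6.** *Let $0<\gamma\le1/2$, $H(\gamma)\le\lambda/4$ and $\log_2D\ge8\lambda/\gamma$. Let $\mathcal I$ consist of the sets of $m=\lfloor\gamma M\rfloor$ positions that lie in a single residue class modulo $G$. Then $|\mathcal I|\le\beta^{N/32}$. Moreover, for almost every $g\in\mathcal G$, condition 2 of Lemma 3.3 holds for all large $N$ with*

$$\tau=34\,B\,N^2\,\beta^{N/32}\,\alpha^{3N/4}.$$

We can now prove the main theorem.

**Theorem 3.7.** *For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Let $k\ge1$ be an integer and let $\log_2\log_2D\ge36k+C_\alpha$. Then for almost every $g\in\mathcal G$ and all sufficiently large $N$, any procedure exact on $\mathcal P(g)$ that solves level $N$ with $kN$ calls and $S$ bits has*

$$S\ \ge\ \frac{\lambda N}{100\,k}.$$

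*Proof.* Choose $0<\gamma_0\le1/(8G)$ with $H(\gamma_0)\le\lambda/4$. Put $C_\alpha=\log_2(8\lambda/\gamma_0)$ and $\gamma=2^{-36k}\gamma_0$. The hypotheses of Lemma 3.6 hold. Fix a $g$ for which its conclusion holds, and take $N$ large enough that also $M\ge N/9$ and $M\ge4G$.

It remains to check condition 1 of Lemma 3.3. Consider a run with at most $kN$ calls. Fewer than $N/18\le M/2$ positions are called more than $18k$ times. Some residue class modulo $G$ therefore contains at least $M/(2G)$ positions that are each called at most $18k$ times. Divide these into disjoint sets $U$ and $V$, each of size at least

$$\lfloor M/(4G)\rfloor\ge M/(8G).$$

Apply Lemma 3.5 to the sequence of calls, with $i=j=18k$. We obtain sets $I,J$, each of size at least $2^{-36k}M/(8G)\ge m$, that $r$-separate the run with $r=36k+1$. Discarding elements preserves separation, so we may take $I,J\in\mathcal I$.

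Lemmas 3.3 and 3.6 now give

$$2^{(S+2)r}\ \ge\ \frac{\alpha^N}{2\,\beta^{N/16}\cdot34^2B^2N^4\,\beta^{N/16}\,\alpha^{3N/2}}\ =\ \frac{\beta^{3N/8}}{2312\,B^2N^4}.$$

Since $r\le37k$, we have $37k(S+2)\ge3\lambda N/8-O(\log N)$. The theorem follows because $3/296>1/100$. □

In particular, for these classes, an exact implementation of the stopping rule of [16] needs memory linear in the horizon. Calling each period a bounded number of times on average does not change this, provided $D$ is large relative to that bound.

## 4 Solution Procedures

We now show that the lower bounds have the right order, and that some restriction on $g$ is necessary.

### 4.1 A Rereading Algorithm

The algorithm adds long numbers a block of digits at a time, with one pass through the forecast for each block. It applies to either class and has an integer parameter $\ell\ge1$.

**Algorithm 4.1.**

1. *Set $\nu=2$.*
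2. *Put $F=\lceil\lambda\nu+\log_2\nu\rceil$ and $\Theta=\lceil2^{F+1}B\alpha^\nu\rceil$. Define*
$$z_n=\lfloor2^F(-\alpha)^{n-1}e_n\rfloor,\qquad Y=\sum_{n=2}^{\nu}z_n .$$
*In $\ell$ passes through periods $2,\ldots,\nu$, determine whether $Y-\Theta-1\ge0$ and whether $Y+\Theta<0$.*
3. *If $Y>\Theta$, return the long start. If $Y<-\Theta$, return the short start. Otherwise, double $\nu$ and go to step 2.*

**Theorem 4.1.** *Algorithm 4.1 is deterministic and exact on $\mathcal P_{\rm lin}$ and on every $\mathcal P(g)$. Let $c=\lceil\log_\beta5\rceil$. For every $N\ge2$, it solves level $N$ with $4\ell(N+c)$ calls and*

$$4\lambda N/\ell+O(\log N+\log\ell)$$

*bits.*

*Proof.* Rounding contributes an error of at most $\nu2^{-F}\le\alpha^\nu$ to $2^{-F}Y$. The periods after $\nu$ contribute at most $B\alpha^\nu$ to $\Delta(p)$. Hence

$$|2^{-F}Y-\Delta(p)|\le2B\alpha^\nu\le2^{-F}\Theta,$$

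so any decision returned in step 3 is optimal.

Suppose $N(p)\le N$ and $\nu\ge N+c$. Then $|\Delta(p)|>5B\alpha^\nu$, so $|Y|>3\cdot2^FB\alpha^\nu\ge\Theta$ and the algorithm stops. The last value of $\nu$ is therefore less than $2(N+c)$, and the total number of calls is less than $4\ell(N+c)$.

To carry out step 2, put $b=\lceil F/\ell\rceil$. Write each summand, including the constant $-\Theta-1$ or $\Theta$, as $\sum_{s=0}^{\ell-1}z^{(s)}2^{bs}$. Here $0\le z^{(s)}<2^b$ for $s<\ell-1$, and the top digit is a signed integer of size $O(2^b)$.

Pass $s$ adds the digits $z^{(s)}$ to an accumulator, which is zero before the first pass. After every pass but the last, the accumulator is divided by $2^b$ and rounded down. The full sum equals $2^{b(\ell-1)}$ times the final accumulator, plus a remainder in $[0,2^{b(\ell-1)})$. So the sum is nonnegative exactly when the final accumulator is.

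The two tests need two accumulators of $b+O(\log\nu)$ bits each, together with counters for $\nu$, $s$ and $n$. Since $\nu<2(N+c)$, the memory bound follows. □

Let $S^*(N,T)$ be the least memory with which an exact procedure solves level $N$ in $T$ calls. Taking $\ell=\lfloor T/(5N)\rfloor\ge T/(10N)$ in Theorem 4.1 gives the upper bounds in the next result.

**Corollary 4.2.** *In $\mathcal P_{\rm lin}$, for large $N$ and $5N\le T\le N^2$,*

$$\frac{\lambda N^2}{40\,T}-2\ \le\ S^*(N,T)\ \le\ \frac{40\,\lambda N^2}{T}+O(\log N).$$

*In $\mathcal P(g)$, under the hypotheses of Theorem 3.7 with $k\ge5$, for almost every $g$ and large $N$,*

$$\frac{\lambda N}{100\,k}\ \le\ S^*(N,kN)\ \le\ \frac{40\,\lambda N}{k}+O(\log N).$$

The upper bounds, like the lower bounds, do not charge for the computation between calls. They show that the lower bounds cannot be improved in this model beyond the constant factors and the logarithmic term.

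### 4.2 An Exceptional Holding Cost

The next result is a special case of the gap construction of Boker and Henzinger [8]. It shows that Theorem 3.7 cannot hold for every $g$ and every $\alpha$.

**Proposition 4.3.** *If $1/\alpha$ is an integer and $g=0$, an exact procedure solves level $N$ of $\mathcal P(g)$ with $N+O(1)$ calls and $O(\log N)$ bits.*

*Proof.* Use $w_n$ and $y_n$ from the proof of Lemma 2.1. For $n\ge3$ we have $0<y_n<w_n<K$. Read the periods in order and compute the integers

$$u_2=0,\qquad u_{n+1}=\beta(w_n-u_n).$$

Then $y_n-u_n=-\alpha(y_{n+1}-u_{n+1})$, so

$$\Delta(p)=\alpha(-\alpha)^{n-2}(y_n-u_n).$$

At the first $n\ge3$ with $u_n\notin[0,K]$, the sign of $y_n-u_n$ is known, and hence so is the sign of $\Delta(p)$. Until then $|\Delta(p)|<K\alpha^{n-1}$, so the procedure stops by period $N(p)+O(1)$. It stores only $n$ and the bounded integer $u_n$. □

For such $\alpha$ and large $D$, the Wagner–Whitin model with these integer data needs only logarithmic memory. By Theorem 3.7, almost every concave perturbation of its holding cost in $\mathcal G$, however small, raises the requirement to linear memory at $kN$ calls.

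## 5 Conclusions

We studied exact detection of an optimal initial production decision when the oracle can be called in any order and any number of times. With real holding rates, the product of calls and memory has order $N^2\log(1/\alpha)$ from $5N$ calls up to order $N^2/\log N$ calls. With stationary costs and bounded integer demands, the same tradeoff holds at $kN$ calls, $k\ge5$, for almost every holding cost in our family and a demand bound doubly exponential in $k$. These results concern problems whose optimal lots never cover more than two periods. Bounded real arithmetic per period therefore does not lead to small memory even in the simplest cases.

Three questions remain open. Theorem 3.7 does not exhibit a specific hard holding cost. For a fixed demand bound, it says nothing once $k$ exceeds a constant multiple of $\log\log D$. Finally, our splicing argument uses exactness, and it does not apply to randomized procedures that may err with small probability.

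## Appendix A: Proofs of the Technical Lemmas

### A.1 Proof of Lemma 3.5

We use induction on $i+j$. If $i+j=0$, or if $U$ or $V$ is empty, take $I=U$ and $J=V$.

Otherwise, suppose first that fewer than half the elements of $U$ occur in the sequence. Let $I$ be the elements of $U$ that do not occur, and let $J=V$. The whole sequence avoids $I$, and we pad the cut with empty pieces.

In the remaining case, take the shortest prefix that contains at least half the elements of $U$ or at least half the elements of $V$. Its last term belongs to only one of the two sets, say $U$; the other case is symmetric. By minimality, the prefix contains at least half of $U$ and fewer than half of $V$.

Let $U'$ be the elements of $U$ in the prefix, and let $V'$ be the elements of $V$ not in the prefix. Then $|U'|\ge|U|/2$, $|V'|\ge|V|/2$, and the prefix avoids $V'$. In the rest of the sequence, each element of $U'$ occurs at most $i-1$ times. Apply the induction hypothesis to the rest of the sequence with $U'$ and $V'$, and add the prefix as one more piece. □

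### A.2 Proof of Lemma 3.6

The size bound follows from

$$|\mathcal I|\le\binom Mm\le2^{MH(\gamma)}\le\beta^{N/32}.$$

For the second claim, write $\sigma_i=i+\xi_i$ and let $\xi$ range over the whole cube $[0,1]^D$. It is enough to prove the claim for almost every $\xi$, since the preimage in $\mathcal G$ of a null set under the coordinate projection $g\mapsto(g(3\Lambda+i))_{i=1}^D$ is null. We proceed in three steps.

1. *Two distinct strings rarely have close values.* Let $I\in\mathcal I$, and let $a\ne b$ be strings in $\{1,\ldots,D\}^I$. Let $j_0$ be the first position at which they differ, and put $i=a_{j_0}$. The difference $f_I(a)-f_I(b)$ is an affine function of $\xi$. The coefficient of $\xi_i$ is
$$\sum_{j\in I}\rho^j\bigl(\mathbf 1[a_j=i]-\mathbf 1[b_j=i]\bigr)\ \ge\ \rho^{j_0}\Bigl(1-\sum_{s\ge1}\rho^{Gs}\Bigr)\ \ge\ \tfrac12\alpha^{N/4}.$$
Integrating over $\xi_i$ first, the set of $\xi$ with $|f_I(a)-f_I(b)|\le2\epsilon$ has measure at most $8\epsilon\alpha^{-N/4}=16B\alpha^{3N/4}$.

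2. *The average of $\mu_I$ is small.* Let $\bar\mu_I(\xi)$ be the average of $\mu_I(a)$ over all strings $a$. It is the probability that two independent uniform strings on $I$ have values within $2\epsilon$ of each other. The strings coincide with probability $D^{-m}$. For large $N$ we have $m\ge\gamma N/10$, so $D^{-m}\le\alpha^{4N/5}\le\alpha^{3N/4}$. With step 1, this gives
$$\int_{[0,1]^D}\sum_{I\in\mathcal I}\bar\mu_I(\xi)\,d\xi\ \le\ 17B\,\beta^{N/32}\alpha^{3N/4}\ =\ \frac{\tau}{2N^2}.$$

3. *Almost every $\xi$ works for all large $N$.* By Markov's inequality, the set of $\xi$ with $\sum_I\bar\mu_I(\xi)>\tau/2$ has measure at most $N^{-2}$. By the Borel–Cantelli lemma, almost every $\xi$ satisfies $\sum_I\bar\mu_I(\xi)\le\tau/2$ for all large $N$. For such $\xi$ and $N$, Markov's inequality over the strings shows that at least half of them satisfy $\sum_I\mu_I(a)\le\tau$. This implies condition 2 of Lemma 3.3. □
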